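# A Polynomial-Time Algorithm for Approximately Counting the ROC Curves Above a Given AUC

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary dataset with categorical features and $n$ non-empty buckets has $n!$ ROC curves, one for each order in which the buckets can be flipped. The intrinsic limit determination (ILD) algorithm finds the one with the largest area (AUC). This paper asks how many of them reach a prescribed AUC. Computing this number exactly is shown to be #P-hard. Nevertheless, for every dataset and every AUC level, it can be approximated to any relative accuracy in polynomial time, and the corresponding curves can be sampled almost uniformly. The main step is a spectral gap bound for a noisy version of the bubble sort behind the ILD algorithm, valid at every noise level and for buckets of unequal sizes.

## 1. Introduction

A model trained on categorical features cannot distinguish observations with the same feature values. It can only rank the groups of such observations, called *buckets*. Michelucci, Sperti, Piga, Venturini and Deriu [1] build a ROC curve by flipping the bucket predictions from 1 to 0, one at a time. In their example, random flipping orders give curves near the diagonal. They also prove that repeatedly switching adjacent flips, as in bubble sort, produces the largest possible AUC.

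The range between these two cases raises a question that does not seem to have been studied: **what fraction of the flipping orders reach a given AUC?** In the example of [1] there are 177 buckets, Naïve Bayes has AUC 0.68, and the limit is 0.78. These values do not say how exceptional the Naïve Bayes ranking is among all rankings. The fraction in question is a model-agnostic AUC version of the Rashomon ratio [2]. It can be as small as $1/n!$, so repeated random flipping cannot estimate it.

Two special cases are classical. With one observation per bucket, the answer is the Mann–Whitney distribution [3], also studied in [4]. With buckets of equal size, the generating function of the AUC is a permanent, which can be approximated [5]. Both reductions use the equality of the sizes.

For arbitrary sizes, the approach taken here is to let the bubble sort make errors. This gives a *biased adjacent-transposition chain*. Such chains can mix exponentially slowly even when every pair prefers its sorted order [6]. The closest positive results are the following.

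- Leake, Lindberg and Oveis Gharan [7] prove a gap of order $n^{-3}$ under a local expansion condition, which covers buckets of equal size.
- Greaves and Zhu [8] prove the gap bound $(1-2m\cos(\pi/n))/(n-1)$, where $m^2$ is the largest probability that independent comparisons among three items form a cycle. This settles Fill's conjecture on monotone biases.
- Gheissari, Lee and Vigoda [9] prove rapid mixing when all biases exceed a fixed positive constant. They ask which more general conditions ensure it.

The chains that arise from datasets need not be monotone, can have $m>1/2$, and can have arbitrarily small biases (Section 5).

Three results are proved.

1. The noisy bubble sort has spectral gap at least $1/(361R^5n^3)$ at every noise level, where $R$ is the ratio of the largest to the smallest bucket size (Theorem 3.3).
2. The curves above any AUC level can be approximately counted and sampled in polynomial time (Theorem 4.2).
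3. Counting them exactly is #P-hard (Theorem A.1).

The gap proof squares the generator, as in [8] and in Knabe's method [10]. Its local quadratic form uses weights of the kind introduced in [7] to prove log-concavity. The new ingredients are an inequality satisfied by any three ROC segments, and an auxiliary chain that switches two buckets at a rate inversely proportional to the product of their sizes.

Section 2 fixes the notation, Section 3 bounds the gap, and Section 4 gives the algorithm. An example follows in Section 5 and conclusions in Section 6. Appendix A treats exact counting.

## 2. Mathematical Notation and Flipping Orders

The dataset has $n\ge3$ non-empty buckets. Bucket $i$ contains $m_0^{[i]}$ observations of class 0 and $m_1^{[i]}$ of class 1. The class totals are $M_0,M_1\ge1$, and $M=M_0+M_1$. Running times are measured in terms of the number of observations $M$.

Let $s_i\in[1,R]$ be the size of bucket $i$ divided by the smallest bucket size, so that $R\le M$. Put
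$$d_{ij}=m_0^{[i]}m_1^{[j]}-m_1^{[i]}m_0^{[j]}.$$
Since $s$ is a linear combination of $m_0$ and $m_1$, expanding a vanishing $3\times3$ determinant gives
$$s_id_{jk}+s_jd_{ki}+s_kd_{ij}=0.\tag{1}$$

**Definition 2.1.** A *flipping order* is a permutation $\sigma=(\sigma_1,\dots,\sigma_n)$ of the buckets. Its ROC curve joins the points obtained from the all-ones prediction by flipping $\sigma_1,\sigma_2,\dots$ to 0. The area under this curve is $A(\sigma)$. Curves are counted once for each order.

Summing trapezoids gives
$$M_0M_1A(\sigma)=\frac12\sum_i m_0^{[i]}m_1^{[i]}+\sum_{k<l}m_0^{[\sigma_k]}m_1^{[\sigma_l]}.\tag{2}$$
The maximum $A^*$ is attained by the *ILD order*, which sorts the buckets by increasing proportion of class 1 [1].

**Definition 2.2.** The *deficit* of an order is $H(\sigma)=M_0M_1(A^*-A(\sigma))$. The number of orders with $H(\sigma)\le h$ is $\mathcal N(h)$.

By (2), the deficit is an integer between $0$ and $M_0M_1\le M^2/4$. For $0\le A_0\le A^*$, the number of curves with AUC at least $A_0$ is $\mathcal N(\lfloor M_0M_1(A^*-A_0)\rfloor)$.

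Write $\sigma^k$ for $\sigma$ with positions $k$ and $k+1$ switched. Then
$$H(\sigma^k)=H(\sigma)+d_{\sigma_k\sigma_{k+1}}.\tag{3}$$
This is the parallelogram rule of [1].

## 3. Noisy Switching Mathematical Framework

### 3.1. The noisy switch

Fix a noise level $z\in(0,1]$ and define
$$q_{ij}=\frac{z^{d_{ij}}}{1+z^{d_{ij}}},\qquad t_{ij}=q_{ij}-q_{ji}.$$
Note that $q_{ij}+q_{ji}=1$.

**Definition 3.1.** A *noisy switch* chooses $k\in\{1,\dots,n-1\}$ uniformly and replaces $\sigma$ by $\sigma^k$ with probability $q_{\sigma_k\sigma_{k+1}}$. Its transition matrix is $K_z$.

By (3), this chain is reversible with respect to
$$\Pr\nolimits_z(\sigma)=\frac{z^{H(\sigma)}}{Z(z)}\ \propto\ \prod_{k<l}\frac1{q_{\sigma_k\sigma_l}},\qquad Z(z)=\sum_\sigma z^{H(\sigma)}.\tag{4}$$
At $z=1$ this distribution is random flipping. As $z\to0$ it concentrates on the optimal orders.

### 3.2. Three buckets

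Fix any three buckets and call them $1,2,3$. The letters $a,b,c$ always denote these three in some order. Put
$$\delta=\max_{a\ne b}|t_{ab}|,\qquad \Delta=\frac12\sum_{a=1}^3(s_b+s_c)\,t_{ab}t_{ac}.$$

**Lemma 3.1.** $\Delta\ge\delta^2/8$.

*Proof.* Write $(q_1,q_2,q_3)=(q_{23},q_{31},q_{12})$, and set $\bar q_a=1-q_a$, $t_a=q_a-\bar q_a$ and $\lambda_a=\log(q_a/\bar q_a)$. Equation (1) gives $\sum_a s_a\lambda_a=0$.

Let $C_+=q_1q_2q_3$ and $C_-=\bar q_1\bar q_2\bar q_3$. Since $q_bq_c-\bar q_b\bar q_c=(t_b+t_c)/2$,
$$\Delta=-\frac12\sum_a s_at_a(t_b+t_c)=\sum_a s_a\left[C_+(e^{-\lambda_a}-1)+C_-(e^{\lambda_a}-1)\right].$$
Because $\sum_a s_a\lambda_a=0$, this equals
$$\sum_a s_a\left[C_+\varphi(-\lambda_a)+C_-\varphi(\lambda_a)\right],\qquad \varphi(\lambda)=e^\lambda-1-\lambda\ge(e^{\lambda/2}-1)^2.$$
Now use $s_a\ge1$, $(\sqrt{q_a}-\sqrt{\bar q_a})^2\ge t_a^2/2$ and $q_bq_c+\bar q_b\bar q_c=(1+t_bt_c)/2$. They give
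$$4\Delta\ge\sum_a t_a^2(1+t_bt_c)=\sum_a t_a^2+t_1t_2t_3(t_1+t_2+t_3).$$
Two of the $t_a$ have a non-negative product, say $t_1t_2\ge0$. Also $t_3(t_1+t_2+t_3)\ge-(t_1+t_2)^2/4\ge-1$. Hence
$$4\Delta\ge\sum_a t_a^2-t_1t_2\ge\frac12\sum_a t_a^2\ge\frac{\delta^2}2.\qquad\blacksquare$$

### 3.3. The hexagon inequality

Under adjacent switches, the six orders of three buckets form a hexagon. For a function $F$ of these orders, write
$$\langle F\rangle=\sum_{(a,b,c)}r_{abc}\,F(a,b,c),\qquad r_{abc}=q_{ab}q_{ac}q_{bc}.$$
Let $x\in\mathbb R^3$ be indexed by the first bucket and $y\in\mathbb R^3$ by the last. Put $\|x\|^2=\langle x_a^2\rangle$, $\|y\|^2=\langle y_c^2\rangle$ and
$$Q(x,y)=\left\langle\frac{s_c}{s_b+s_c}x_a^2+\frac{s_a}{s_a+s_b}y_c^2-2x_ay_c\right\rangle.$$

**Lemma 3.2.** Let $\kappa=1/(1444R^3)$. If
$$\langle s_bs_cx_a+s_as_by_c\rangle=0,\tag{5}$$
then $Q(x,y)\ge\kappa\,(\|x\|-\|y\|)^2$.

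*Proof.* **Step 1: $Q$ is a sum of squares minus one square.** Define
$$\mu_a=q_{ab}q_{ac},\qquad \nu_c=q_{ac}q_{bc},\qquad \theta_c=\frac{q_{ab}s_a+q_{ba}s_b}{s_a+s_b},\qquad \Pi=\prod_{a<b}(s_a+s_b).$$
Then $0<\theta_c<1$, and
$$\theta_c=q_{ab}-\frac{s_bt_{ab}}{s_a+s_b}=\frac12+\frac{(s_a-s_b)t_{ab}}{2(s_a+s_b)}.\tag{6}$$
Introduce the weighted norms
$$|x|^2=\sum_a\mu_a(1-\theta_a)x_a^2,\qquad |y|^2=\sum_c\nu_c\theta_cy_c^2.$$
With $\bar y_c=(q_{ab}x_a+q_{ba}x_b)/\theta_c$, completing the square in $y$ gives
$$Q=|y-\bar y|^2+|x|^2-|\bar y|^2.$$

Let $\ell=(\theta_1\theta_2\theta_3)^{-1/2}\sum_a\mu_a\theta_ax_a$. The coefficient of $x_ax_b$ is $2\mu_a\mu_b/\theta_c$ in both $|\bar y|^2$ and $\ell^2$. The following form is therefore diagonal:
$$D:=|x|^2-|\bar y|^2+\ell^2=\sum_a\frac{\mu_aT_a}{\theta_b\theta_c}x_a^2,$$
where
$$T_a=(1-\theta_a)\theta_b\theta_c-q_{ab}q_{bc}\theta_b-q_{ac}q_{cb}\theta_c+q_{ab}q_{ac}\theta_a.$$
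By (6), $q_{ab}=\theta_c+u$ and $q_{ac}=\theta_b+v$, with $u=s_bt_{ab}/(s_a+s_b)$ and $v=s_ct_{ac}/(s_a+s_c)$. Substituting, and applying (6) again,
$$\begin{aligned}
T_a&=uv\theta_a+u\theta_b(\theta_a-q_{bc})+v\theta_c(\theta_a-q_{cb})\\
&=\frac{s_bs_c}{\Pi}\left[(s_b+s_c)\theta_at_{ab}t_{ac}+(s_a+s_c)\theta_bt_{ba}t_{bc}+(s_a+s_b)\theta_ct_{ca}t_{cb}\right].
\end{aligned}$$
Insert the last expression of (6) into the bracket. The terms cubic in $t$ add up to
$$-\tfrac12t_{12}t_{23}t_{31}\left[(s_2-s_3)+(s_3-s_1)+(s_1-s_2)\right]=0,$$
so $T_a=s_bs_c\Delta/\Pi$. Since $s_bs_c/\Pi\ge1/(8R^2)$, Lemma 3.1 yields
$$D\ge\frac{\delta^2}{64R^2}\|x\|^2.\tag{7}$$
Thus $Q=P-\ell^2$, where the form $P=|y-\bar y|^2+D$ is positive semidefinite.

**Step 2: condition (5) controls the negative square.** Write $Q[\cdot,\cdot]$ and $P[\cdot,\cdot]$ for the associated symmetric bilinear forms. Let $w=(x,y)$, and let $w^*$ have components
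$$x_a^*=s_a(s_b+s_c),\qquad y_c^*=s_c(s_a+s_b).$$
Direct substitution gives, for every $w$,
$$Q[w^*,w]=-\langle s_bs_cx_a+s_as_by_c\rangle.$$
In particular, $-Q(w^*)=s_1s_2s_3\langle s_a+2s_b+s_c\rangle\ge2s_1s_2s_3\langle s_b\rangle$.

Moreover, $\ell(w^*)=\langle s_as_b\rangle/\sqrt{\theta_1\theta_2\theta_3}>0$. Keeping six of the eight terms of the product below gives
$$\Pi\,\theta_1\theta_2\theta_3=\prod_{a<b}(q_{ab}s_a+q_{ba}s_b)\ge\langle s_a^2s_b\rangle.$$
Cauchy–Schwarz gives $\langle s_as_b\rangle^2\le\langle s_a^2s_b\rangle\langle s_b\rangle$. Bounding each factor of $\Pi$ by twice its larger term gives $\Pi\le8Rs_1s_2s_3$. Therefore
$$\ell(w^*)^2\le\Pi\langle s_b\rangle\le-4R\,Q(w^*),$$
which means that $P(w^*)\le(1-\frac1{4R})\ell(w^*)^2$.

Condition (5) says that $P[w^*,w]=\ell(w^*)\ell(w)$. Cauchy–Schwarz for $P$ then gives $\ell(w)^2\le(1-\frac1{4R})P(w)$. Hence, at $w$,
$$\ell^2\le P\le4RQ.\tag{8}$$

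**Step 3: comparison of the norms.** By (7) and (8),
$$\delta\|x\|\le16R^{3/2}\sqrt Q.$$
Replacing every $q_{ab}$ by $q_{ba}$ and reversing the orders exchanges the roles of $x$ and $y$. It preserves $Q$, $\Delta$, $\delta$ and (5). So the same bound holds for $\delta\|y\|$.

By (6), $|2\theta_a-1|\le\delta$. Thus $\sqrt2|x|$ differs from $\|x\|$ by at most $\delta\|x\|$, and likewise for $y$. Finally,
$$(|y|-|\bar y|)^2\le P,\qquad (|x|-|\bar y|)^2\le\big||x|^2-|\bar y|^2\big|=|D-\ell^2|\le P.$$
Combining these estimates,
$$\big|\|x\|-\|y\|\big|\le32R^{3/2}\sqrt Q+2\sqrt{2P}\le38R^{3/2}\sqrt Q.\qquad\blacksquare$$

### 3.4. Gap Theorem

**Theorem 3.3 (Gap Theorem).** For every dataset and every $z\in(0,1]$, the spectral gap of $K_z$ is at least
$$\gamma=\frac1{361R^5n^3}.$$

*Proof.* Work in $L^2(\Pr_z)$, with expectation $\mathbb E$. The operator
$$(\nabla_kf)(\sigma)=q_{\sigma_k\sigma_{k+1}}\big(f(\sigma)-f(\sigma^k)\big)$$
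is the identity minus the conditional expectation on the pairs $\{\sigma,\sigma^k\}$. It is therefore an orthogonal projection, and $I-K_z=\frac1{n-1}\sum_k\nabla_k$. Define the slowed operators
$$(L_kf)(\sigma)=\frac{(\nabla_kf)(\sigma)}{s_{\sigma_k}s_{\sigma_{k+1}}},\qquad L=\sum_{k=1}^{n-1}L_k.$$
The denominator lies in $[1,R^2]$ and is unchanged by the switch at $k$. So $L_k$ is self-adjoint, with
$$0\preceq L_k\preceq\nabla_k,\qquad L_k^2\succeq R^{-2}L_k.\tag{9}$$

Fix $f$, and put
$$g_k=L_kf,\qquad G_k=(\mathbb Eg_k^2)^{1/2},\qquad \omega_k(\sigma)=\frac{s_{\sigma_k}}{s_{\sigma_k}+s_{\sigma_{k+1}}}.$$
The key claim is that, for $1\le k\le n-2$,
$$\mathbb E\left[\omega_kg_k^2+(1-\omega_{k+1})g_{k+1}^2+2g_kg_{k+1}\right]\ge\kappa(G_k-G_{k+1})^2.\tag{10}$$

To prove it, fix all entries outside positions $k,k+1,k+2$. On the resulting hexagon, (4) gives $\Pr_z(abc)=C/r_{abc}$ for a constant $C>0$. Define
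$$y_c=\operatorname{sgn}(abc)\frac{f(abc)-f(bac)}{s_as_b\,q_{ac}q_{bc}},\qquad x_a=-\operatorname{sgn}(abc)\frac{f(abc)-f(acb)}{s_bs_c\,q_{ab}q_{ac}}.$$
These quantities depend only on $c$ and on $a$, respectively. They satisfy
$$\langle s_as_by_c\rangle=\sum_{(a,b,c)}\operatorname{sgn}(abc)f(abc)=-\langle s_bs_cx_a\rangle,$$
so (5) holds. This is where the slowed rates are needed.

On the hexagon, $g_k=\operatorname{sgn}(abc)\,r_{abc}y_c$ and $g_{k+1}=-\operatorname{sgn}(abc)\,r_{abc}x_a$. The hexagon therefore contributes $CQ(x,y)$ to the left side of (10), $C\|y\|^2$ to $G_k^2$, and $C\|x\|^2$ to $G_{k+1}^2$. Summing Lemma 3.2 over the hexagons and applying the reverse triangle inequality proves (10).

For $|k-l|\ge2$, the positive semidefinite operators $L_k$ and $L_l$ commute, so $\mathbb E[g_kg_l]\ge0$. Consequently $\mathbb E(Lf)^2$ is at least the sum of the left sides of (10), plus
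$$\mathbb E[(1-\omega_1)g_1^2]+\mathbb E[\omega_{n-1}g_{n-1}^2].$$
Both boundary weights are at least $1/(R+1)\ge\kappa$. Setting $G_0=G_n=0$,
$$\mathbb E(Lf)^2\ge\kappa\sum_{k=0}^{n-1}(G_k-G_{k+1})^2\ge\frac{4\kappa}{n^2}\sum_{k=1}^{n-1}G_k^2\ge\frac{4\kappa}{n^2R^2}\,\mathbb E[f\,Lf].$$
The second inequality uses the smallest eigenvalue $4\sin^2(\pi/2n)\ge4/n^2$ of the Dirichlet Laplacian on a path. The third uses (9).

Every non-zero eigenvalue of $L$ is thus at least $1/(361R^5n^2)$. Its kernel consists of the constants, because adjacent switches connect all orders. The theorem follows from $(n-1)(I-K_z)\succeq L$. $\blacksquare$

The order $n^{-3}$ cannot be improved, since the gap at $z=1$ is $(1-\cos(\pi/n))/(n-1)$ [11].

The matrix $K_z$ is an average of orthogonal projections, so it has no negative eigenvalues. The ILD order has probability at least $1/n!$. By the standard spectral bound, $t$ noisy switches started from the ILD order give a distribution within total variation distance
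$$\tfrac12\sqrt{n!}\,e^{-\gamma t}\tag{11}$$
of $\Pr_z$, whatever the value of $z$.

## 4. The Curve Counting Algorithm

### 4.1. Effect of a sharp AUC threshold

The distribution $\Pr_z$ penalizes the deficit gradually, whereas $\mathcal N(h)$ imposes a threshold. The two are connected by rejection sampling. Fix an integer $h\in[0,M_0M_1]$. Draw $\sigma$ from $\Pr_z$ and accept it with probability
$$\psi_z(\sigma)=z^{\,h-H(\sigma)}\,\mathbf 1\{H(\sigma)\le h\}.$$
An accepted order is uniform on $S=\{H\le h\}$. The acceptance probability is
$$\alpha(z)=\mathbb E_z\psi_z=\frac{\mathcal N(h)\,z^h}{Z(z)}.\tag{12}$$
The Gap Theorem also guarantees that this probability is not too small at a suitable noise level.

**Lemma 4.1.** There is $z\in[\gamma/4,1]$ with $\alpha(z)\ge\gamma/4$.

*Proof.* If $\Pr_1(S)\ge1/2$, take $z=1$. Otherwise, since $\Pr_z(S)\to1$ as $z\to0$, some $z$ has $\Pr_z(S)=1/2$. The indicator of $S$ then has variance $1/4$, and Theorem 3.3 gives
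$$\frac\gamma4\le\sum_{\sigma\in S,\ \tau\notin S}\Pr\nolimits_z(\tau)K_z(\tau,\sigma)\le\mathcal N(h)\frac{z^{h+1}}{Z(z)}=z\,\alpha(z).$$
The second inequality holds because each $\sigma$ has $n-1$ neighbours, each transition has probability at most $1/(n-1)$, and $H(\tau)\ge h+1$. Both $z$ and $\alpha(z)$ are at most 1, so both are at least $\gamma/4$. $\blacksquare$

### 4.2. Counting Theorem

**Theorem 4.2 (Counting Theorem).** There is a randomized algorithm that takes a dataset, an integer $h\in[0,M_0M_1]$ and $\varepsilon\in(0,1)$, runs in time polynomial in $M$ and $1/\varepsilon$, and returns:

1. an estimate that is within a factor $1\pm\varepsilon$ of $\mathcal N(h)$ with probability at least $1-\varepsilon$;
2. an order whose distribution is within total variation distance $\varepsilon$ of the uniform distribution on $\{H\le h\}$.

*Proof.* The algorithm estimates $Z$ by the usual product of ratios [12]. Its parameters are
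$$\rho=1-M^{-2},\qquad z_j=\rho^j,\qquad J=\lceil M^2\log(4/\gamma)\rceil,\qquad \eta=\frac{\varepsilon\gamma}{100J}.$$

> **Algorithm 1.**
> 1. Compute the ILD order.
> 2. For $j=0,\dots,J$, make $\lceil\eta^{-2}\log(16(J+1)/\varepsilon)\rceil$ independent draws from $\Pr_{z_j}$. Let $\hat\alpha_j$ and $\hat\beta_j$ be the sample means of $\psi_{z_j}$ and $\rho^H$.
> 3. Choose $j$ with the largest $\hat\alpha_j$, and return the estimate $n!\,z_j^{-h}\,\hat\alpha_j\prod_{i<j}\hat\beta_i$.
> 4. Make $\lceil8\gamma^{-1}\log(4/\varepsilon)\rceil$ further draws from $\Pr_{z_j}$, accepting each with probability $\psi_{z_j}$. Return the first accepted order, or the ILD order if none is accepted.

Suppose first that the draws are exact. Bernoulli's inequality gives $\rho^{M^2/4}\ge3/4$, so
$$\beta_j:=\mathbb E_{z_j}\rho^H=\frac{Z(z_{j+1})}{Z(z_j)}\in[3/4,1].$$
Take $z$ from Lemma 4.1. Since $z_J\le\gamma/4$, some grid point satisfies $\rho\le z_i/z\le1$. We have $1/\alpha(z)=\sum_\sigma z^{H(\sigma)-h}/\mathcal N(h)$ and $|H-h|\le M^2/4$. It follows that $\alpha(z_i)\ge3\gamma/16$.

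By Hoeffding's inequality, all the sample means are within $\eta$ of their expectations with probability at least $1-\varepsilon/4$. On this event, the chosen index satisfies $\alpha(z_j)\ge3\gamma/16-2\eta\ge\gamma/8$.

By (12) and $Z(1)=n!$,
$$\mathcal N(h)=n!\,z_j^{-h}\,\alpha(z_j)\prod_{i<j}\beta_i.$$
The relative errors of the estimated factors sum to at most $8\eta/\gamma+4J\eta/3\le\varepsilon/10$, so the estimate has the required accuracy. On the same event, Step 4 accepts nothing with probability at most $\varepsilon/4$. Otherwise it returns a uniform element of $S$.

Now produce each draw by an independent run of noisy switches from the ILD order. By (11), runs of polynomial length make the sum of all total variation errors at most $\varepsilon/4$. The three error probabilities add up to $3\varepsilon/4$.

Finally, $1/\gamma\le361M^8$, and all the probabilities used are rationals of polynomial bit length. They can be simulated with fair bits in polynomial time, with total error at most $\varepsilon/4$. $\blacksquare$

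### 4.3. Counting schedules

Regard bucket $i$ as a job with processing time $m_0^{[i]}$ and weight $m_1^{[i]}$. If the jobs are processed in the reverse of $\sigma$, their total weighted completion time is a constant plus $H(\sigma)$, by (2). Theorem 4.2 therefore also approximately counts and samples the single-machine schedules whose cost is at most a given bound, for data written in unary.

## 5. Application to a Dataset with Unequal Buckets

A small example shows why the sizes must enter the proof. Take three buckets with counts $(m_0,m_1)$ equal to $(1,0)$, $(3,3)$ and $(0,1)$. Then $s=(1,6,1)$, $d_{12}=d_{23}=3$ and $d_{13}=1$.

| Order | 123 | 213 | 132 | 231 | 312 | 321 |
|---|---|---|---|---|---|---|
| Deficit | 0 | 3 | 3 | 4 | 4 | 7 |
| $32\times$ AUC | 23 | 17 | 17 | 15 | 15 | 9 |

At $z=1/2$, the pairs $\{1,2\}$ and $\{2,3\}$ are put in their correct order with probability $8/9$. The more distant pair $\{1,3\}$ is ordered correctly with probability only $2/3$, so the biases are not monotone. The probability of a cycle is
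$$q_{12}q_{23}q_{31}+q_{21}q_{32}q_{13}=\frac{22}{81}>\frac14.$$
The bound of [8] is therefore negative for every dataset that contains these buckets and has $n\ge12$. The theorem of [9] does not cover Algorithm 1 either, because the algorithm passes through $z=1-M^{-2}$, where the bias of the pair $\{1,3\}$ is of order $M^{-2}$.

With equal weights $s_a=1$, this triple would have $\Delta=-7/81$ at $z=1/2$. With the true bucket sizes it has $\Delta=98/81$, in agreement with Lemma 3.1.

## 6. Conclusions

The switching procedure that finds the best ROC curve also gives access, once noise is added, to the whole distribution of the AUC over flipping orders. In polynomial time it is possible:

- to estimate, with small relative error, the fraction of bucket rankings that match or beat a given model;
- to draw a typical ranking among those within a given distance of the intrinsic limit.

The guarantees are theoretical. The constants and exponents have not been optimized, and no numerical experiments are reported. Like the ILD limit, the counts describe the given dataset and do not measure performance on new data.

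The main question left open is whether the factor $R^5$ can be removed from Theorem 3.3. The present bound is polynomial in the number of observations, but not in the length of an aggregated table whose counts are written in binary.

## Appendix A. Hardness of Exact Counting

**Theorem A.1.** Computing $\mathcal N(h)$ is #P-hard under polynomial-time Turing reductions, even when the dataset is listed observation by observation.

*Proof.* **Encoding several statistics in one AUC.** Consider $n$ items. An *attribute* is an integer-valued function on the items, bounded by a fixed polynomial in $n$. For attributes $\xi,\zeta$, put
$$W_\sigma(\xi,\zeta)=\sum_{k<l}\xi(\sigma_k)\zeta(\sigma_l).$$
For a fixed number of attributes, an oracle for $\mathcal N$ gives the joint distribution of all these statistics in polynomial time.

To see this, split each attribute into its positive and negative parts and add the constant attribute 1. Call the results $\xi_0,\dots,\xi_{e-1}$. Choose a polynomially bounded integer $B$ larger than every possible $W_\sigma(\xi_u,\xi_v)$. Give item $i$ a bucket with
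$$m_0^{[i]}=\sum_uB^u\xi_u(i),\qquad m_1^{[i]}=\sum_vB^{ev}\xi_v(i).$$
This dataset has polynomially many observations. The last sum in (2) becomes $\sum_{u,v}B^{u+ev}W_\sigma(\xi_u,\xi_v)$, whose base-$B$ digits are the statistics. Their joint distribution is read off from the polynomially many differences $\mathcal N(h)-\mathcal N(h-1)$.

**Encoding perfect matchings.** Counting perfect matchings is #P-hard [13]. Take a graph with $2p$ vertices and edges numbered $1,\dots,E$. The items are $4E$ numbered *markers* and one *token* for each vertex and each edge. The tokens carry distinct labels $\lambda(\tau)\in\{1,\dots,2p+E\}$.

A token $\tau$ is in *slot* $x_\tau$ if exactly $x_\tau$ markers precede it. Slots have labels $\Lambda(x)$, with $\Lambda(0)=0$. For edge $j=\{u,v\}$, the slots $4j-3,\dots,4j$ carry the labels of the tokens $j,u,v,j$, in this order.

Impose four conditions on an order.

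1. The markers appear in increasing order.
2. $\sum_\tau(\Lambda(x_\tau)-\lambda(\tau))^2=0$.
3. Exactly $p$ tokens occupy slots congruent to 1 modulo 4.
4. The number of pairs in which an edge token precedes a vertex token is $\sum_v\lceil x_v/4\rceil$, summed over the vertex tokens.

These conditions are determined by a fixed number of the statistics above. By the rearrangement inequality, condition 1 holds exactly when $W_\sigma(\xi,\zeta)=\sum_{x=1}^{4E}x(x-1)$. Here $\xi$ indicates the markers, and $\zeta$ is the marker number, zero on tokens.

Given condition 1, any sum $\sum_\tau\zeta(\tau)\Phi(x_\tau)$ with $\Phi(0)=0$ equals $W_\sigma(\xi,\zeta)$. Now $\xi$ is $\Phi(x)-\Phi(x-1)$ on marker $x$ and zero on tokens, and $\zeta$ is zero on markers. This covers condition 2 after expanding the square, condition 3, and the sum in condition 4. The pair count in condition 4 is itself such a statistic.

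Condition 2 places each token in a slot bearing its own label. No slot then holds two tokens, so the slots determine the order. Call edge $j$ *selected* if its token is in slot $4j-3$. Condition 3 says that $p$ edges are selected.

A vertex token placed among the slots of edge $j$ is preceded by $j$ edge tokens if that edge is selected, and by $j-1$ otherwise. Condition 4 thus says that every vertex is placed at a selected incident edge. Since $p$ edges then cover $2p$ vertices, they form a perfect matching.

Conversely, each perfect matching gives exactly one order satisfying the four conditions. The oracle therefore counts perfect matchings. $\blacksquare$

## References

[1] U. Michelucci, M. Sperti, D. Piga, F. Venturini, M. A. Deriu, A model-agnostic algorithm for Bayes error determination in binary classification, arXiv:2107.11609 (2021).

[2] L. Semenova, C. Rudin, R. Parr, On the existence of simpler machine learning models, ACM FAccT (2022).

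[3] H. B. Mann, D. R. Whitney, On a test of whether one of two random variables is stochastically larger than the other, Ann. Math. Statist. 18 (1947).

[4] J. Whitehill, How does knowledge of the AUC constrain the set of possible ground-truth labelings?, arXiv:1709.02418 (2017).

[5] M. Jerrum, A. Sinclair, E. Vigoda, A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries, J. ACM 51 (2004).

[6] P. Bhakta, S. Miracle, D. Randall, A. P. Streib, Mixing times of Markov chains for self-organizing lists and biased permutations, SODA (2013).

[7] J. Leake, K. Lindberg, S. Oveis Gharan, Optimal trickle-down theorems for path complexes via C-Lorentzian polynomials with applications to sampling and log-concave sequences, arXiv:2503.01005 (2025).

[8] G. Greaves, H. Zhu, Spectral gap of biased adjacent-transposition chains, arXiv:2603.26303 (2026).

[9] R. Gheissari, H. Lee, E. Vigoda, Mixing of general biased adjacent transposition chains, arXiv:2511.02725 (2025).

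[10] S. Knabe, Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets, J. Stat. Phys. 52 (1988).

[11] D. B. Wilson, Mixing times of lozenge tiling and card shuffling Markov chains, Ann. Appl. Probab. 14 (2004).

[12] M. Jerrum, A. Sinclair, Polynomial-time approximation algorithms for the Ising model, SIAM J. Comput. 22 (1993).

[13] L. G. Valiant, The complexity of computing the permanent, Theoret. Comput. Sci. 8 (1979).
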